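# When Monotone Uniform Residuals for Discrete Outcomes Can Be Free of Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double probability integral transform (DPIT) of Yang (2024) makes the residuals of a discrete regression model uniform without randomization, but their plot against the fitted values shows a trend even under the true model. We study how far this trend can be reduced among all uniform residuals that are nondecreasing in the outcome and nonincreasing in its conditional mean. The model and the distribution of the conditional mean are taken as known, and this distribution has a density. If a proportion $\pi_0$ of the outcomes are zero, every such residual has Spearman correlation at most $1-2\pi_0^3$ with the mean. For binary outcomes, the trend can be removed for exactly one distribution of the success probability. For Poisson outcomes with mean $N+W$, where $W$ has a fixed bounded density with compact support and $N$ is large, there is a sharp threshold. The trend can be removed exactly if the essential supremum of this density is below 1, and it cannot be removed if the supremum is above 1. For negative binomial outcomes of size $\theta\ge2$, the threshold is $1-1/(2\theta)$. In both cases an isotonic regression gives the limit of the smallest rescaled trend. The trend-free residuals come from a fixed point construction and differ from the DPIT by at most a constant times the largest probability of a single count.

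## 1 Introduction

Two displays dominate the residual analysis of a regression model. A quantile-quantile (QQ) plot compares the residuals with a reference distribution, and a plot against fitted values or predictors is searched for a trend. Let $Y$ be the outcome, $\mathbf X$ the covariates, and $R$ a residual on the probability scale. The two displays have their usual null patterns if, under the true model,

$$R\sim\mathrm{Uniform}(0,1)\qquad\text{and}\qquad \mathrm E(R\mid\mathbf X)=1/2. \tag{1}$$

We call a residual with the second property *flat*. For a continuous outcome with conditional distribution function $F$, the transform $F(Y|\mathbf X)$ has both properties because it is uniform given $\mathbf X$. Such independence from the covariates is generally out of reach for discrete outcomes (Cox and Snell, 1968; Patra et al., 2016, Remark 2.3). Requirement (1) is much weaker, and that observation does not decide whether it can be met.

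Existing methods for discrete outcomes make different concessions. Randomized quantile residuals (Dunn and Smyth, 1996) satisfy (1) by adding simulated noise, and the surrogate residuals of Liu and Zhang (2018) also rely on simulation. Czado et al. (2009), Yang (2021) and Liu et al. (2025) avoid noise by working with functions in place of scalar residuals. The probability-scale residual (Li and Shepherd, 2012; Shepherd et al., 2016) is a nonrandom scalar with constant conditional mean, but it is not uniform.

The closest work to ours is Yang (2024), whose DPIT is a nonrandom scalar and is uniform when the conditional mean has a continuous distribution. Resin et al. (2026) relate it to other notions of calibration. Yang shows by simulation that residual versus predictor plots of the DPIT are uninformative, and identifies this as a limitation of the method. To our knowledge, earlier work has neither bounded the trend from below over a class of residuals nor given a nonrandom monotone residual for counts that satisfies (1).

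In this paper, we do both. We consider all uniform residuals that are monotone in the outcome and in its conditional mean. We work at the population level, so our residuals are errors in the terminology of Cox and Snell. Section 2 gives nonasymptotic lower bounds, determines when a flat residual exists for binary outcomes, and shows that the binary DPIT is exactly optimal for concentrated designs. Section 3 constructs exactly flat residuals for Poisson and negative binomial models with large means and suitable bounded designs. When the means lie in a window of fixed width, the construction matches a lower bound, including its constant. Section 4 contains examples and Section 5 concludes. Proofs are in the appendices.

## 2 Lower Bounds on the Trend

### 2.1 Monotone Uniform Residuals

Let $Y$ take values in $\{0,1,\ldots\}$, and suppose that its distribution given $\mathbf X$ depends only on $\Lambda=\mathrm E(Y|\mathbf X)$. Write

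$$p_k(\lambda)=\Pr(Y=k\mid\Lambda=\lambda),\qquad F_k=\sum_{j\le k}p_j,\qquad q_k=-F_k',$$

with $F_{-1}=q_{-1}=0$. Throughout, $\lambda\mapsto(p_k(\lambda))_k$ is continuously differentiable as a map into $\ell^1$, and $q_k\ge0$. The variable $\Lambda$ takes values in an interval $I$ and has density $h$ and distribution function $H$. We call its distribution the *design*. Two functions will recur:

$$\alpha(\lambda)=\sum_kp_k(\lambda)q_k(\lambda),\qquad \beta(\lambda)=\sum_kp_k(\lambda)^2 .$$

Let $\mathcal R$ be the class of functions $r(k,\lambda)\in[0,1]$ that are nondecreasing in $k$, nonincreasing in $\lambda\in I$, and such that $R=r(Y,\Lambda)$ is uniform. They may depend on the design and need not be continuous. In binary, Poisson and negative binomial models, the Pearson, deviance, Cox–Snell and probability-scale residuals all have these two monotonicity properties.

If a score $z(k,\lambda)$ has both monotonicity properties and $z(Y,\Lambda)$ has a continuous distribution function $G$, then $G\circ z\in\mathcal R$. For Poisson and negative binomial outcomes, the score $F_k(\lambda)$ gives the DPIT,

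$$r_{\rm DPIT}(k,\lambda)=G_0(F_k(\lambda)),\qquad G_0(s)=\Pr\{F_Y(\Lambda)\le s\}.$$

The score $k-H(\lambda)$ gives

$$r_*(k,\lambda)=\Pr(Y<k)+\Pr(Y=k,\Lambda\ge\lambda).$$

For binary outcomes, Yang (2024) uses the DPIT for zeros and an altered DPIT for ones. This combination is exactly $r_*$, and we call it the binary DPIT.

The *trend* of $r$ and its size are

$$m_r(\lambda)=\sum_kp_k(\lambda)r(k,\lambda),\qquad \rho^2(r)=12\,\mathrm{Var}\{m_r(\Lambda)\}.$$

Since $m_r(\Lambda)=\mathrm E(R|\mathbf X)$, the number $\rho^2(r)$ is the fraction of residual variance explained by the covariates under the true model. It vanishes exactly when $r$ is flat.

### 2.2 General Discrete Outcomes

For $\lambda<\lambda'$, the event $\{Y=k,\lambda<\Lambda<\lambda'\}$ places $R$ between $r(k,\lambda')$ and $r(k,\lambda)$. Uniformity therefore gives

$$r(k,\lambda)-r(k,\lambda')\ \ge\ \int_\lambda^{\lambda'}p_kh . \tag{2}$$

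Each curve in the residual plot must fall quickly where the design is dense. A flat residual has to offset this fall by the shift of probability toward higher curves.

**Theorem 2.1.** *In the setting of Section 2.1, let $r\in\mathcal R$ and $\pi_0=\Pr(Y=0)$.*

*(a) For $\lambda<\lambda'$ in $I$,*
$$m_r(\lambda')-m_r(\lambda)\le\int_\lambda^{\lambda'}\Big(\max_kq_k-h\beta\Big).$$
*If $r$ is flat, then $h\le\max_kq_k/\beta$ almost everywhere on $I$.*

*(b) The Spearman correlation between $R$ and $\Lambda$ is at most $1-2\pi_0^3$. Hence $\rho^2(r)\ge(2\pi_0^3-1)_+^2$.*

*(c) If $m_{r_*}$ is nonincreasing on $I$, then $\rho^2(r)\ge\rho^2(r_*)$.*

By part (b), when nonzero outcomes are rare, almost all the variation of any residual in $\mathcal R$ is due to the covariates.

### 2.3 Binary Outcomes

For a binary outcome, $\Lambda$ is the success probability and $\beta(\lambda)=\lambda^2+(1-\lambda)^2$.

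**Theorem 2.2.** *Let $Y$ be binary, and let $\Lambda$ have density $h$.*

*(a) The class $\mathcal R$ contains a flat residual if and only if*
$$h(\lambda)=\tfrac12\{\lambda^2+(1-\lambda)^2\}^{-3/2}\quad\text{for almost every }\lambda\in(0,1).$$
*In that case, every flat residual in $\mathcal R$ equals the binary DPIT almost surely.*

*(b) If $h\beta\ge1$ almost everywhere on $I$, and in particular if $h\ge2$ on $I$, then the binary DPIT minimizes $\rho^2$ over $\mathcal R$.*

Thus, for binary outcomes, no member of $\mathcal R$ is flat unless the DPIT already is. For counts the situation is different.

## 3 Flat Residuals for Count Outcomes

### 3.1 Proposed Residuals

The construction needs the outcome to be spread regularly over about $\sigma$ values, with $\sigma$ large.

**Assumption 3.1.** We have $I=[a,b]$, and $A,\sigma\ge1$. The family is defined on $[a-\sqrt\sigma,b+\sqrt\sigma]$. On this interval, for all $k\ge0$,

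$$p_k\le\frac A\sigma,\qquad |p_{k+1}-p_k|\le\frac A{\sigma^2},\qquad \sum_j|p_j'|\le\frac A\sigma,$$

and $q_k\ge1/(A\sigma)$ whenever $1/4\le F_k\le3/4$.

If $a\to\infty$ and $b/a$ stays bounded, the assumption holds with a fixed $A$ for the Poisson family with $\sigma=\sqrt a$. It also holds for the negative binomial family of fixed size $\theta\ge2$ with $\sigma=a$. Both cases are verified in Appendix D.

We apply a probability integral transform to a score of the form

$$Z=n_Y(\tau(\Lambda))-H(\Lambda). \tag{3}$$

Here $n_k(t)$ is a rounded and rescaled version of $F_k(t)$, arranged so that at each $t$ all but at most one of the $n_k(t)$ are integers. For the integer coordinates, the fractional part of $Z$ identifies $\Lambda$, and the integer part then identifies $Y$. Their curves in the residual plot do not overlap, so they fall at nearly the minimal rate in (2).

The remaining coordinate is moved by the increasing function $\tau$ and supplies whatever further fall is needed. It has probability $O(1/\sigma)$ and barely disturbs the distribution of $Z$. This allows $\tau$ to be found as a fixed point.

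**Theorem 3.1.** *For every $A\ge1$ there is a constant $C_0$ with the following property. Suppose that Assumption 3.1 holds with $\sigma\ge C_0$, and that $h\le A/(1+b-a)$. Let $\mu$ be absolutely continuous on $I$, with*

$$\mathrm E\mu(\Lambda)=\tfrac12,\qquad \big|\mu-\tfrac12\big|\le\frac A\sigma,\qquad \mu'\le\alpha-h\beta-C_0\sigma^{-3/2}\ \text{ a.e.} \tag{4}$$

*Then some $r\in\mathcal R$ satisfies $m_r(\Lambda)=\mu(\Lambda)$ almost surely and $\sup_{k,\lambda}|r(k,\lambda)-F_k(\lambda)|\le C_0/\sigma$.*

When $\mu\equiv1/2$ satisfies (4), both properties in (1) hold exactly, with no remainder term.

### 3.2 Large Count Properties

Condition (4) suggests that the critical value of the design density is $\alpha/\beta$. As $\lambda\to\infty$, this ratio tends to

$$h_c=\begin{cases}1&\text{for Poisson outcomes},\\ 1-1/(2\theta)&\text{for negative binomial outcomes of size }\theta.\end{cases}$$

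The next theorem shows that $h_c$ is the exact threshold when the means lie in a window of fixed width. We write $\langle x\rangle=x-\lfloor x\rfloor$.

**Theorem 3.2.** *Let the outcome be Poisson, or negative binomial of fixed size $\theta\ge2$. Let $\Lambda=N+W$, where $W$ has a fixed bounded density $h_W$ on $[0,L]$ and distribution function $H_W$.*

*(a) As $N\to\infty$,*
$$\frac{\inf_{r\in\mathcal R}\rho^2(r)}{12\,\beta(N)^2}\ \longrightarrow\ \min_{g\ \mathrm{nondecreasing}}\mathrm E\big[\{h_cW-H_W(W)-g(W)\}^2\big]. \tag{5}$$

*(b) If $\operatorname{ess\,sup}h_W<h_c$, then $\mathcal R$ contains a flat residual for all large $N$. If $\operatorname{ess\,sup}h_W>h_c$, then the limit in (5) is positive, and for all large $N$ there is no flat residual in $\mathcal R$.*

*(c) In the Poisson case, $12\beta(N)^2\sim3/(\pi N)$ and*
$$N\rho^2(r_{\rm DPIT})\to\frac3\pi\mathrm{Var}\{\chi(W)\},\qquad \chi(w)=\mathrm E\langle w-W\rangle .$$

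Theorem 3.2 describes weak covariate effects. Under a log link with fixed slopes and a large intercept, the means instead have the form $NW$. Their density is then far below the threshold.

**Theorem 3.3.** *Let the outcome be as in Theorem 3.2. Let $\Lambda=NW$, where $W$ has a fixed bounded density on a compact subinterval of $(0,\infty)$.*

*(a) For all large $N$, there is a flat $r\in\mathcal R$ with $\sup_{k,\lambda}|r-r_{\rm DPIT}|=O(N^{-1/2})$ in the Poisson case and $O(N^{-1})$ in the negative binomial case.*

*(b) In the Poisson case,*
$$N\rho^2(r_{\rm DPIT})\to\frac3{4\pi}\mathrm{Var}(W^{-1/2})>0.$$

In this Poisson regime, the DPIT has a trend of order $N^{-1/2}$. A correction of the same order removes it completely while preserving uniformity and monotonicity.

## 4 Examples

### 4.1 Count Data

Let $Y$ be Poisson with $\Lambda$ uniform on $[N,N+L]$. The function $h_cw-H_W(w)=(1-1/L)w$ is nondecreasing when $L\ge1$. When $L<1$, its best nondecreasing approximation is a constant.

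Put $f=\langle L\rangle$. Since $\chi'(w)=(\langle w\rangle-\langle w-L\rangle)/L$, the function $\chi$ is a triangular wave of height $f(1-f)/L$, and $\chi(W)$ is uniform on its range. Theorem 3.2 gives

$$N\inf_{r\in\mathcal R}\rho^2(r)\to\frac{(1-L)_+^2}{4\pi},\qquad N\rho^2(r_{\rm DPIT})\to\frac{f^2(1-f)^2}{4\pi L^2}.$$

If the means span less than one count, the limits agree and the DPIT is asymptotically optimal. If they span more than one count, an exactly flat residual exists for large $N$, while the DPIT limit is positive unless $L$ is an integer.

For small counts, consider the negative binomial simulation design of Yang (2024). There $\log\Lambda=-2+2X_1+X_2$, where $X_1$ is standard normal and $X_2$ is Bernoulli$(0.7)$, and we take the two to be independent. The density $h$ is continuous and $h(e^{-5})\approx5.7$. Since $q_k\le\sum_jq_j=1$ and $\beta\ge p_0^2\ge(1-\lambda)^2$, the bound in Theorem 2.1(a) is below $1.02$ near this point. No residual in $\mathcal R$ is flat for this design.

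### 4.2 Binary Outcomes

The heart disease study analyzed by Yang (2024) has 255 events among 3154 subjects. Take any binary model with this event rate whose success probability has a density. By Theorem 2.1(b), every residual in $\mathcal R$ has Spearman correlation below $-0.55$ with that probability. At least 30% of the residual variance is explained by the covariates although the model is correct.

## 5 Conclusion

Whether the trend in a DPIT residual plot can be removed depends on both the outcome and the design. Among monotone uniform residuals, it cannot be removed when nonzero outcomes are rare, when the density of the means is too high, or for binary outcomes outside one exceptional design. It can be removed exactly in the large count settings of Theorem 3.3 and, below the threshold $h_c$, of Theorem 3.2.

The positive results establish existence for a known model and design, and we have not computed how large the counts must be. They also concern the uniform scale. For Poisson designs with compact support in $(0,\infty)$, exact flatness on the normal scale is impossible (Appendix D). Computing $\tau$ from a sample, the power of the resulting plots, and exact flatness when $\operatorname{ess\,sup}h_W=h_c$ remain open.

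## Appendix A. Proofs for Section 2

We use two elementary facts. First, $p_k'=q_{k-1}-q_k$ and $q_k\to0$. Hence, for every bounded nondecreasing sequence $(c_k)$,

$$\sum_kp_k'c_k=\sum_kq_k(c_{k+1}-c_k),\qquad\text{and in particular}\qquad\sum_kp_k'F_{k-1}=\alpha. \tag{6}$$

Second, suppose that a locally absolutely continuous function $\Psi$ agrees with a nondecreasing function on a set of design probability one. Then

$$\Psi'\ge0\quad\text{almost everywhere on }\{h>0\}. \tag{7}$$

Indeed, almost every point of $\{h>0\}$ belongs to that set, is an accumulation point of it, and is a point of differentiability of $\Psi$.

**Proof of Theorem 2.1.** (a) Write $r_k=r(k,\cdot)$. By (2), the sum of $r_k$ and an antiderivative of $p_kh$ is nonincreasing. Riemann–Stieltjes integration by parts gives

$$p_k(\lambda')r_k(\lambda')-p_k(\lambda)r_k(\lambda)\le\int_\lambda^{\lambda'}(p_k'r_k-p_k^2h).$$

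Sum over $k$. By (6), $\sum_kp_k'r_k\le\max_kq_k$, which proves the inequality. For flat $r$, apply (7) to an antiderivative of $\max_kq_k-h\beta$.

(b) We compare independent copies through a sign function, as in Li and Shepherd (2012). Let $(Y',\Lambda',R')$ be an independent copy of $(Y,\Lambda,R)$. Uniformity gives $R-\frac12=\frac12\mathrm E\{\mathrm{sgn}(R-R')\mid Y,\Lambda\}$. For bounded $g$, symmetrization yields

$$\mathrm{Cov}\{g(\Lambda),R\}=\tfrac12\mathrm E\big[\{g(\Lambda)-g(\Lambda')\}\,\mathrm{sgn}(R-R')\,1(\Lambda<\Lambda')\big].$$

If $\Lambda<\Lambda'$ and $Y\ge Y'$, then $R\ge R'$, and ties have probability zero. Thus, for bounded nonincreasing $g$,

$$\mathrm{Cov}\{g(\Lambda),R\}\ge\tfrac12\mathrm E\big[\{g(\Lambda)-g(\Lambda')\}\{1-2\cdot1(Y<Y')\}1(\Lambda<\Lambda')\big], \tag{8}$$

with equality for $r=r_*$. Take $g=-H$ and use $1(Y<Y')\le1(Y'>0)$. Since $H(\Lambda)$ and $H(\Lambda')$ are independent and uniform,

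$$-\mathrm{Cov}\{H(\Lambda),R\}\ge\frac1{12}-\frac12\mathrm E\{H(\Lambda')^2\,1(Y'>0)\}\ge\frac1{12}-\frac12\int_{\pi_0}^1u^2\,du=\frac{2\pi_0^3-1}{12}.$$

The Spearman correlation equals $12\,\mathrm{Cov}\{H(\Lambda),R\}=12\,\mathrm{Cov}\{H(\Lambda),m_r(\Lambda)\}$. Its square is at most $\rho^2(r)$ by the Cauchy–Schwarz inequality.

(c) With $g=m_{r_*}$, inequality (8) reads $\mathrm{Cov}\{m_{r_*}(\Lambda),m_r(\Lambda)\}\ge\mathrm{Var}\{m_{r_*}(\Lambda)\}$. Apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.2.** The formula for $r_*$ makes sense on all of $[0,1]$. Put $m_*=m_{r_*}$ and

$$d(\lambda)=r_*(1,\lambda)-r_*(0,\lambda)=\Pr(Y=0,\Lambda<\lambda)+\Pr(Y=1,\Lambda\ge\lambda)\in(0,1].$$

Both functions are absolutely continuous, with

$$m_*'=d-h\beta,\qquad d'=(1-2\lambda)h=-\tfrac12\beta'h. \tag{9}$$

Part (b) follows from (9) and Theorem 2.1(c).

For (a), let $r$ be flat. Then $r(0,\Lambda)\le\frac12\le r(1,\Lambda)$ almost surely, so $r$ and $r_*$ almost surely put two independent observations in the same order. Since $R=\Pr(R'\le R\mid Y,\Lambda)$, we get $R=r_*(Y,\Lambda)$ almost surely.

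By continuity, $m_*=\frac12$ on the support of $\Lambda$. This support has no gap, because $m_*'=d>0$ on a gap. It is therefore an interval $[a,b]$, and

$$\tfrac12=m_*(a)=(1-a)\pi_0+a,\qquad \tfrac12=m_*(b)=b\pi_0.$$

These equations force $\pi_0=\frac12$, $a=0$ and $b=1$. Now (9) gives $d=h\beta$ and $d'/d=-\beta'/(2\beta)$. As $d(0)=\frac12$, we obtain $d=\frac12\beta^{-1/2}$ and $h=\frac12\beta^{-3/2}$.

Conversely, for this density, direct integration gives

$$r_*(k,\lambda)=\frac12+\frac{k-\lambda}{2\sqrt{\beta(\lambda)}},\qquad k=0,1,$$

which is flat. ∎

## Appendix B. Proof of Theorem 3.1

Constants $C$ depend only on $A$ and may change from line to line. We take $\sigma$ large in terms of $A$. Set

$$B=32A^2,\qquad J=[\lfloor a\rfloor,\lceil b+B\rceil],\qquad \mathcal S=\{(\lambda,t):\lambda\in I,\ \lambda\le t\le\lambda+B\}.$$

The bounds in Assumption 3.1 hold on $J$ and imply $q_k\le A/\sigma$. Also, $h\le A$.

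As a device in the proof, let $U$ be the randomized transform of Dunn and Smyth (1996), drawn uniformly between $F_{Y-1}(\Lambda)$ and $F_Y(\Lambda)$. It is uniform given $\Lambda$, and

$$U\le F_Y(\Lambda)\le U+A/\sigma. \tag{10}$$

**Step 1: the path $n(t)$.** Choose an integer $K$ with $F_K\ge1-1/\sigma$ on $J$, and an integer $D\ge\sigma(K+1)$. For integers $j\in J$, put

$$n_k(j)=k+\lceil DF_k(j)\rceil .$$

These integers are strictly increasing in $k$ and nonincreasing in $j$. For all but finitely many $k$, they equal $k+D$ for every $j$. We can therefore choose a finite $V\ge\sqrt\sigma$ that bounds $\sum_k\{n_k(j)-n_k(j+1)\}$ whenever $[j,j+1]\subset J$.

On $[j,j+1]$, lower the coordinates from $n_k(j)$ to $n_k(j+1)$ one after another, in increasing order of $k$ and each at speed $V$. Then hold them fixed until time $j+1$. The resulting functions $n_k$ are continuous and nonincreasing, and the order of the moves ensures that $n_{k+1}\ge n_k+1$. The interval $J$ splits into finitely many pieces. On each piece at most one coordinate moves, and all the others are constant integers.

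Define

$$z_k(\lambda,t)=n_k(t)-H(\lambda),\qquad \psi(z)=\min\{\max(z/D,0),1\}.$$

For $t\in[j,j+1]$, we have $F_k(j+1)-1/D\le z_k/D\le F_k(j)+(k+1)/D$. For $k>K$, we also have $\psi(z_k)\le1\le F_k(t)+1/\sigma$. It follows that, for all $k$ and all $(\lambda,t)\in\mathcal S$,

$$|\psi(z_k(\lambda,t))-F_k(t)|\le2A/\sigma,\qquad |\psi(z_k(\lambda,t))-F_k(\lambda)|\le C/\sigma. \tag{11}$$

**Step 2: the distribution of the score.** Put $\nu=\sqrt\sigma/V\le1$. Let $\mathcal T$ consist of the functions $\tau$ on $I$ whose graph lies in $\mathcal S$ and for which $\tau(\lambda)-\nu\lambda$ is nondecreasing. This set contains the identity.

Fix $\tau\in\mathcal T$. Define $Z$ by (3), and let $G_\tau$ be its distribution function. By (10) and (11), $|\psi(Z)-U|\le C/\sigma$. Since

$$\Pr\{\psi(Z)<\psi(z)\}\le G_\tau(z)\le\Pr\{\psi(Z)\le\psi(z)\},$$

we have $|G_\tau-\psi|\le C/\sigma$. Hence

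$$|G_\tau(z_k(\lambda,t))-F_k(\lambda)|\le C/\sigma\quad\text{on }\mathcal S. \tag{12}$$

Split the distribution of $Z$ into a *resting part*, on which $n_Y(\tau(\Lambda))$ is an integer, and a *moving part*, on which it is not.

For an integer $i$, let $w_i(\lambda)=p_k(\lambda)$ if $n_k(\tau(\lambda))=i$, and let $w_i(\lambda)=0$ if there is no such $k$. There is at most one such $k$. The resting part is the sum over $i$ of the images of $w_ih\,d\lambda$ under $\lambda\mapsto i-H(\lambda)$. The $i$th image lies in $[i-1,i]$, and $H(\Lambda)$ is uniform. Therefore the resting part has density at most $A/\sigma$. For $\lambda<\lambda'$, it gives mass $\int_\lambda^{\lambda'}w_ih$ to the interval $[i-H(\lambda'),i-H(\lambda)]$.

To bound the moving part, take an interval $T$ of length $\ell\le1$, and let

$$M_k=\{\lambda\in I:z_k(\lambda,\tau(\lambda))\in T\}.$$

Both $n_k\circ\tau$ and $-H$ are nonincreasing, so on $M_k$ the values of $n_k\circ\tau$ lie in an interval of length $\ell$. The set of times at which $n_k$ takes a noninteger value in this interval has measure at most $\ell/V$. Its preimage under $\tau$ has measure at most $\ell/(V\nu)=\ell/\sqrt\sigma$. The moving mass of $T$ is thus at most

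$$\frac{\ell}{\sqrt\sigma}\cdot\frac{A}{1+b-a}\sum_k\sup_{M_k}p_k, \tag{13}$$

where an empty supremum is zero.

Cover $I$ by at most $1+b-a$ subintervals of length at most 1. Let $I'$ be one of them, and fix $\lambda_0\in I'$. By (11), the numbers $F_k(\lambda_0)$ for which $M_k$ meets $I'$ lie in one interval of length $C/\sigma$. The corresponding $p_k(\lambda_0)$ therefore sum to at most $C/\sigma$. Moreover,

$$\sum_k\sup_{I'}|p_k-p_k(\lambda_0)|\le\int_{I'}\sum_k|p_k'|\le A/\sigma.$$

The sum in (13) is consequently at most $C(1+b-a)/\sigma$, and the moving part has density at most $C\sigma^{-3/2}$.

We conclude that $G_\tau$ is Lipschitz with constant $C/\sigma$, and that for integers $i$ and $\lambda<\lambda'$,

$$G_\tau(i-H(\lambda))-G_\tau(i-H(\lambda'))\le\int_\lambda^{\lambda'}(w_i+C\sigma^{-3/2})h. \tag{14}$$

**Step 3: a monotonicity property.** On $\mathcal S$, define

$$Q_\tau(\lambda,t)=\sum_kp_k(\lambda)G_\tau(z_k(\lambda,t))-\mu(\lambda).$$

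This function is continuous, and it is nonincreasing in $t$. We show that it is strictly increasing along every line segment $t=t(\lambda)$ of slope $\nu$ in $\mathcal S$.

Put $c_k(\lambda)=G_\tau(z_k(\lambda,t(\lambda)))$. These functions are uniformly bounded and uniformly Lipschitz. Hence $\sum_kp_kc_k$ is absolutely continuous and can be differentiated termwise almost everywhere. By (6) and (12),

$$\sum_kp_k'c_k\ge\alpha-C\sigma^{-2}. \tag{15}$$

Now restrict $t(\lambda)$ to one of the pieces of $J$ from Step 1. The moving coordinate, if there is one, satisfies

$$p_k|c_k'|\le\frac A\sigma\cdot\frac C\sigma(V\nu+A)\le C\sigma^{-3/2}. \tag{16}$$

If instead $n_k(t(\lambda))$ is the constant integer $i$, then (14) gives $-c_k'\le(w_i+C\sigma^{-3/2})h$ almost everywhere. We claim that

$$w_i(\lambda)\le p_k(\lambda)+C\sigma^{-3/2}. \tag{17}$$

Suppose that $\delta=w_i(\lambda)-p_k(\lambda)>0$. Then $w_i(\lambda)=p_j(\lambda)$ for some $j$ with $z_j(\lambda,\tau(\lambda))=z_k(\lambda,t(\lambda))$. By (11), $|F_j(\lambda)-F_k(\lambda)|\le C/\sigma$. The indices between $j$ and $k$, inclusive, therefore carry probability at most $C/\sigma$.

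Consecutive probabilities differ by at most $A/\sigma^2$. Counting from $j$, at least $\delta\sigma^2/(2A)$ of these indices have probability at least $\delta/2$. Thus $\delta^2\sigma^2/(4A)\le C/\sigma$, which proves (17).

By (15)–(17), the derivative of $Q_\tau$ along the segment is at least $\alpha-h\beta-C\sigma^{-3/2}-\mu'$ almost everywhere. This is positive by (4) once $C_0>C$.

**Step 4: the fixed point.** Let $\Gamma_\tau(\lambda)$ be the set of $t\in[\lambda,\lambda+B]$ such that

$$Q_\tau(\lambda,t)>0\ \Rightarrow\ t=\lambda+B,\qquad Q_\tau(\lambda,t)<0\ \Rightarrow\ t=\lambda. \tag{18}$$

This set is closed, and it is nonempty by the intermediate value theorem. We claim that if $\lambda<\lambda'$, $t\in\Gamma_\tau(\lambda)$ and $t'\in\Gamma_\tau(\lambda')$, then

$$t'\ge t+\nu(\lambda'-\lambda). \tag{19}$$

Suppose that $t'<t''=t+\nu(\lambda'-\lambda)$. Since $\nu\le1$, we have $\lambda'\le t'<t''\le\lambda'+B$ and $t>\lambda$. Then (18) and Step 3 give the contradiction

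$$0\le Q_\tau(\lambda,t)<Q_\tau(\lambda',t'')\le Q_\tau(\lambda',t')\le0.$$

By (19), the function $\tilde\tau(\lambda)=\min\Gamma_\tau(\lambda)$ belongs to $\mathcal T$. Also by (19), the convex hulls of the sets $\Gamma_\tau(\lambda)$ are pairwise disjoint. Hence $\Gamma_\tau(\lambda)$ is a single point for all but countably many $\lambda$.

Regard $\mathcal T$ as a subset of $L^1(I)$. It is convex, and it is compact by Helly's selection theorem. The map $\tau\mapsto\tilde\tau$ is well defined there, since changing $\tau$ on a null set does not change $G_\tau$.

To check continuity, let $\tau_l\to\tau$ in $L^1(I)$. The scores (3) converge in probability. Since $G_\tau$ is continuous, $G_{\tau_l}\to G_\tau$ uniformly, and hence $Q_{\tau_l}\to Q_\tau$ uniformly. Every limit point of $\tilde\tau_l(\lambda)$ then satisfies (18). It follows that $\tilde\tau_l\to\tilde\tau$ outside a countable set, and so in $L^1(I)$.

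Schauder's (1930) theorem states that a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. We obtain $\tau\in\mathcal T$ with $\tau=\tilde\tau$ almost everywhere. Replacing $\tau$ by $\tilde\tau$, we may assume that $\tau(\lambda)\in\Gamma_\tau(\lambda)$ for all $\lambda$.

**Step 5: the trend equals $\mu$.** Set $r(k,\lambda)=G_\tau(z_k(\lambda,\tau(\lambda)))$. The score is monotone in both arguments and $G_\tau$ is continuous, so $r\in\mathcal R$. Inequality (12) gives the stated bound on $|r-F_k|$.

The function $m_r(\lambda)-\mu(\lambda)=Q_\tau(\lambda,\tau(\lambda))$ has mean zero under the design. If it does not vanish almost surely, it is positive at some $\lambda_1$ and negative at some $\lambda_2$. By (18) and (4),

$$\tau(\lambda_1)=\lambda_1+B,\qquad\tau(\lambda_2)=\lambda_2,\qquad m_r(\lambda_2)-m_r(\lambda_1)<2A/\sigma. \tag{20}$$

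For $i=1,2$, let $S_i$ have the distribution of $\psi(Z)$ given $\Lambda=\lambda_i$. By (10) and (11), for $s\in[0,1]$,

$$\Pr(S_2>s)\ge1-s-2A/\sigma,\qquad\Pr(S_1\ge s)\le1-s+3A/\sigma .$$

For $s\in[1/3,2/3]$, the second bound improves by $32A/\sigma$. To see this, note that $S_1\ge s$ implies $F_Y(\lambda_1+B)\ge s-2A/\sigma\ge1/4$. If $F_Y(\lambda_1)\le3/4$, then $q_Y\ge1/(A\sigma)$ on $[\lambda_1,\lambda_1+B]$, and so $F_Y(\lambda_1)\ge s+30A/\sigma$. If $F_Y(\lambda_1)>3/4$, the same inequality holds because $\sigma$ is large. In both cases, (10) gives $U\ge s+29A/\sigma$.

Let $S_0$ be an independent variable with the unconditional distribution of $\psi(Z)$. Since $|\psi(Z)-U|\le C/\sigma$, we have $\Pr(1/3\le S_0\le2/3)\ge1/4$. Therefore

$$m_r(\lambda_2)-m_r(\lambda_1)\ge\Pr(S_2>S_0)-\Pr(S_1\ge S_0)\ge\Big(\frac{32}4-5\Big)\frac A\sigma=\frac{3A}\sigma .$$

This contradicts (20). ∎

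## Appendix C. Proofs of Theorems 3.2 and 3.3

Constants may now depend on the family and on the distribution of $W$. Appendix D shows that Assumption 3.1 holds with a fixed $A$, that $\beta$ is of exact order $1/\sigma$ on $I$, and that $\alpha/\beta\to h_c$ uniformly on $I$. For Theorem 3.2 we take $I=[N,N+L]$, and then $\beta/\beta(N)\to1$ uniformly as well. In both theorems, $h\le A/(1+b-a)$ after enlarging $A$.

**Proof of Theorem 3.2(a), lower bound.** Put $\kappa(w)=h_cw-H_W(w)$ and $M=\max_{[0,L]}|\kappa|$. Truncating $g$ to $[-M,M]$ does not increase $|\kappa-g|$, so Helly's theorem shows that the minimum in (5) is attained.

It suffices to consider sequences of $r\in\mathcal R$ whose trends $m=m_r$ satisfy $\mathrm{Var}\{m(\Lambda)\}=O(\sigma^{-2})$. Call $\lambda$ *good* if $|m(\lambda)-\frac12|\le\sigma^{-1/2}$. By Chebyshev's inequality, $\Lambda$ is good with probability $1-O(1/\sigma)$.

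For any $\lambda,\lambda'\in I$,

$$m(\lambda')-m(\lambda)=\sum_k\{p_k(\lambda')-p_k(\lambda)\}r(k,\lambda)-\sum_kp_k(\lambda')\{r(k,\lambda)-r(k,\lambda')\}. \tag{21}$$

The first sum is at most $AL/\sigma$ in absolute value. The terms of the second sum all have the same sign. For good $\lambda$, integrating over $\lambda'$ with respect to the design therefore gives

$$\mathrm E|r(Y,\lambda)-R|\le\mathrm E|m(\Lambda)-m(\lambda)|+AL/\sigma\le C\sigma^{-1/2}.$$

Markov's inequality at level $\sigma^{-1/4}$, monotonicity in $k$ and uniformity of $R$ now yield

$$\Pr(Y\le k)\le r(k,\lambda)+C\sigma^{-1/4},\qquad\Pr(Y\ge k)\le1-r(k,\lambda)+C\sigma^{-1/4}.$$

Also, $|\Pr(Y<k)-F_{k-1}(s)|\le AL/\sigma$ for $s\in I$. Thus $|r(k,\lambda)-F_{k-1}(s)|\le C\sigma^{-1/4}$ for all $k$, all $s\in I$ and all good $\lambda$.

Let $\lambda$ be good and $\lambda'>\lambda$. By (6), the first sum in (21) is at most $\int_\lambda^{\lambda'}\alpha+C\sigma^{-5/4}$. By (2), the second sum is at least $\int_\lambda^{\lambda'}h\beta-C\sigma^{-2}$. Consequently the function

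$$u(w)=\kappa(w)-\frac{m(N+w)-1/2}{\beta(N)}$$

satisfies $u(w')\ge u(w)-\eta_N$ whenever $N+w$ is good and $w'>w$, where $\eta_N\to0$.

Let $g(w)$ be the supremum of $u(v)$ over $v\le w$ with $N+v$ good, truncated to $[-M,M]$. If there is no such $v$, set $g(w)=-M$. Then $g$ is nondecreasing. At good points $|\kappa-g|\le|\kappa-u|+\eta_N$, and elsewhere $|\kappa-g|\le2M$. Hence

$$\big(\mathrm E[\{\kappa(W)-g(W)\}^2]\big)^{1/2}\le\frac{[\mathrm{Var}\{m(\Lambda)\}]^{1/2}}{\beta(N)}+o(1),$$

which is the lower bound.

**Upper bound.** Let $g$ be Lipschitz and nondecreasing, and let $\varepsilon>0$. Put

$$v(w)=\kappa(w)-g(w)-\varepsilon w,\qquad\mu(N+w)=\tfrac12+\beta(N)\{v(w)-\mathrm Ev(W)\}.$$

Then $\mu'\le\alpha-h\beta-\{\varepsilon-o(1)\}\beta(N)$ almost everywhere. After enlarging $A$, condition (4) holds for large $N$. Theorem 3.1 gives $r\in\mathcal R$ with $\rho^2(r)\le12\beta(N)^2\mathrm E\{v(W)^2\}$.

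Let $N\to\infty$ and then $\varepsilon\to0$. Finally, let $g$ run through mollifications of a bounded minimizer in (5). These converge to the minimizer boundedly and almost everywhere. ∎

**Proof of Theorems 3.2(b) and 3.3(a).** Suppose either that $\operatorname{ess\,sup}h_W<h_c$ in Theorem 3.2, or that we are in the setting of Theorem 3.3, where $h=O(1/N)$. For some $c>0$ and all large $N$, we have $\alpha-h\beta\ge c/\sigma$ almost everywhere. Apply Theorem 3.1 with $\mu\equiv\frac12$. The distance to the DPIT is $O(1/\sigma)$, because (10) gives $|G_0(s)-s|\le A/\sigma$.

If the minimum in (5) is zero, then (7) applied to $\kappa$ gives $h_W\le h_c$ almost everywhere. This proves the remaining assertion. ∎

**Proof of Theorems 3.2(c) and 3.3(b).** For $s\in(0,1)$, let

$$\Delta(s,\lambda)=s-\max\{F_j(\lambda):j\ge-1,\ F_j(\lambda)\le s\},\qquad\gamma(s)=\mathrm E\Delta(s,\Lambda).$$

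Then $0\le\Delta\le CN^{-1/2}$ for $\lambda$ of order $N$, and $G_0(s)=s-\gamma(s)$. Since $\sum_kp_kF_k=(1+\beta)/2$, the trend of the DPIT satisfies

$$m(\lambda)-\tfrac12=\tfrac12\beta(\lambda)-\sum_kp_k(\lambda)\gamma(F_k(\lambda)). \tag{22}$$

In particular, $\sqrt N(m-\frac12)$ is uniformly bounded, so it suffices to find its pointwise limit.

For the Poisson family, $q_k=p_k$. If $j$, $u$ and $(k-\lambda)/\sqrt\lambda$ stay bounded as $\lambda\to\infty$, then $p_{k+j}(\lambda+u)/p_k(\lambda)\to1$ uniformly. Therefore

$$F_{k+j}(\lambda+u)=F_k(\lambda)+p_k(\lambda)\{j-u+o(1)\}.$$

For $s=F_k(\lambda)+\xi p_k(\lambda)$ with $0\le\xi<1$, this gives

$$\Delta(s,\lambda+u)=p_k(\lambda)\{\langle\xi+u\rangle+o(1)\}, \tag{23}$$

uniformly when, in addition, $\xi+u$ stays away from the integers.

Suppose that $\Lambda=N+W$. Apply (23) with $\lambda=N+w$, $\xi=0$ and $u=W-w$. For each fixed $K$, uniformly over $|k-\lambda|\le K\sqrt\lambda$,

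$$\gamma(F_k(\lambda))=p_k(\lambda)\{1-\chi(w)+o(1)\}.$$

By Chebyshev's inequality, the other indices contribute at most $CK^{-2}N^{-1/2}$ to each term on the right of (22). Using $\sqrt\lambda\,\beta(\lambda)\to1/(2\sqrt\pi)$ from Appendix D, we obtain

$$\sqrt N\{m(N+w)-\tfrac12\}\to\frac{\chi(w)-1/2}{2\sqrt\pi}.$$

This proves Theorem 3.2(c).

Suppose next that $\Lambda=NW$, and let $U'$ be an independent uniform variable on $(0,1)$. Translation is continuous in $L^1$, so the total variation distance between $\Lambda$ and $\Lambda+U'$ tends to zero. Thus

$$\gamma(s)=\mathrm E\int_0^1\Delta(s,\Lambda+u)\,du+o(N^{-1/2}).$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since $\int_0^1\langle\xi+u\rangle\,du=\frac12$, relation (23) and the local limit theorem give

$$\sqrt N\gamma(s)\to\tfrac12\varphi(\Phi^{-1}(s))\,\mathrm E(W^{-1/2}),$$

uniformly on compact subsets of $(0,1)$. Insert this in (22), and use (10) and $\int_0^1\varphi(\Phi^{-1}(s))\,ds=1/(2\sqrt\pi)$. The result is

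$$\sqrt N\{m(Nw)-\tfrac12\}\to\frac{w^{-1/2}-\mathrm E(W^{-1/2})}{4\sqrt\pi},$$

which proves Theorem 3.3(b). ∎

## Appendix D. Additional Derivations

**The Poisson family.** Here $q_k=p_k$, so $\alpha=\beta$. The characteristic function has modulus at most $\exp(-2\lambda t^2/\pi^2)$ on $[-\pi,\pi]$. Fourier inversion gives $p_k\le C\lambda^{-1/2}$ and $|p_{k+1}-p_k|\le C/\lambda$. Unimodality gives $\sum_k|p_k'|=2\max_kq_k$.

For large $\lambda$, the condition $1/4\le F_k\le3/4$ implies $|k-\lambda|\le\sqrt\lambda$. The local limit theorem then gives $q_k\ge c\lambda^{-1/2}$. It also gives $\sqrt\lambda\,\beta(\lambda)\to\int\varphi^2=1/(2\sqrt\pi)$.

**The negative binomial family.** Here

$$p_k=\frac{\Gamma(k+\theta)}{\Gamma(\theta)\,k!}\Big(\frac\theta{\lambda+\theta}\Big)^\theta\Big(\frac\lambda{\lambda+\theta}\Big)^k,\qquad q_k=\frac{k+\theta}{\lambda+\theta}\,p_k.$$

For $\lambda\ge1$, with constants depending on $\theta$,

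$$p_k\le C(k+1)^{\theta-1}\lambda^{-\theta}e^{-ck/\lambda},\qquad|p_{k+1}-p_k|\le Cp_k\Big(\frac1{k+1}+\frac1\lambda\Big).$$

For $\theta\ge2$, these bounds give $p_k,q_k\le C/\lambda$ and $|p_{k+1}-p_k|\le C/\lambda^2$. The ratio $q_{k+1}/q_k$ decreases in $k$, so again $\sum_k|p_k'|=2\max_kq_k$.

Let $f_\theta$ be the gamma density with shape and rate $\theta$. By Stirling's formula, $\lambda p_{\lfloor\lambda x\rfloor}\to f_\theta(x)$ and $\lambda q_{\lfloor\lambda x\rfloor}\to xf_\theta(x)$, locally uniformly in $x>0$. This gives the lower bound on $q_k$ between the quartiles. By dominated convergence,

$$\lambda\beta(\lambda)\to\int f_\theta^2,\qquad\frac{\alpha(\lambda)}{\beta(\lambda)}\to\frac{\int xf_\theta^2}{\int f_\theta^2}=\frac{2\theta-1}{2\theta}.$$

**The normal scale.** Consider a Poisson design with compact support in $(0,\infty)$, let $b$ be its largest support point, and let $r\in\mathcal R$. Since $R\ge r(0,b-)$ almost surely, uniformity forces $r(0,\lambda)\to0$ as $\lambda\uparrow b$.

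Fix $\lambda_0<b$ with $H(\lambda_0)>0$. For $\lambda\ge\lambda_0$,

$$1-r(k,\lambda)\ge\Pr(Y=k,\Lambda<\lambda_0)\ge e^{-C(k+1)^2},$$

and hence $\Phi^{-1}(r(k,\lambda))\le C'(k+1)$. The terms with $k\ge1$ in $\mathrm E\{\Phi^{-1}(R)\mid\Lambda=\lambda\}$ therefore have a sum that is bounded above, while the term with $k=0$ tends to $-\infty$ as $\lambda\uparrow b$. Thus $\Phi^{-1}(R)$ cannot have constant conditional mean.
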